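# Optimal regret for differentially private multi-agent multi-armed bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $M$ players who share $N$ Bernoulli arms and lose reward when they collide. Their actions must be $\epsilon$-differentially private with respect to any single reward, and $\beta$-differentially private with respect to all rewards of a round. For $\beta=M\epsilon$, Tossou and Dimitrakakis obtained regret $O(M^2\log^{2.25}T)$. We give an anytime decentralised algorithm whose regret is logarithmic with the exactly optimal constant, for every $\beta\in[\epsilon,M\epsilon]$. The constant does not depend on $\beta$. We also determine the minimax regret up to logarithmic factors: for $N\ge2M$ and $\beta\le1$ it is $\min\{MT,\sqrt{MNT}+MN/\beta\}$. Finally, we show that decentralisation has a price under privacy. Up to logarithms, the largest factor by which it raises the minimax regret is $M$ in general and $\sqrt M$ when $N\ge M^2$.

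## 1. Introduction

In the distributed bandit problem of Liu and Zhao (2010), $M$ players repeatedly choose among $N>M$ arms. In round $t$, arm $k$ holds a reward $x_{t,k}\in\{0,1\}$. The rewards are independent, with unknown means $\mu_k$. Players who choose the same arm collide, and at most one of them is paid. For the analysis we index the means so that $\mu_1\ge\dots\ge\mu_N$. If player $p$ receives $r_{t,p}$, the regret is

$$R_T=T\sum_{k\le M}\mu_k-\mathbb E\sum_{t\le T}\sum_{p\le M}r_{t,p}.$$

Tossou and Dimitrakakis (2015) required the actions to keep the rewards private. Their main theorem gives regret $O(M^2\log^{2.25}T)$, with privacy level $\epsilon$ for each player and $M\epsilon$ against an observer of the whole team. They asked whether the non-private order of regret can be reached.

We treat the team's privacy level as a second parameter $\beta$, and determine what each parameter costs.

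- **On a fixed instance, only $\epsilon$ matters.** Our algorithm satisfies
$$\frac{R_T}{\log T}\to\sum_{k>M}\frac{\mu_M-\mu_k}{d_\epsilon(\mu_k,\mu_M)},$$
with $d_\epsilon$ defined in (1). No consistent private policy has a smaller constant, even with central control (Theorems 5 and 6). Strengthening the team guarantee from $M\epsilon$ to $\epsilon$ is therefore asymptotically free.
- **In the worst case, only $\beta$ matters.** The same algorithm has a worst-case bound that matches a new lower bound for decentralised policies, up to logarithms, when $\beta\le1$ or $T\ge MN$ (Theorems 5 and 8).
- **That lower bound is specific to decentralised play.** A central controller can beat it by a power of $M$, and we find the largest such power (Theorem 9).

Section 2 reviews earlier work. Section 3 presents the setting, the algorithm and its guarantees. Section 4 gives the lower bounds and Section 5 concludes. The longer arguments are sketched in the text and proved in full in the appendix.

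## 2. Related work

Without privacy, Anantharam et al. (1987) found the optimal asymptotic regret of a controller who pulls $M$ arms per round. Boursier and Perchet (2019) reached its order with decentralised players, who accept and reject arms and exchange statistics through deliberate collisions. Proutiere and Wang (2019) reached the exact constant by letting one leader explore in place of the weakest good arm. We use both ideas.

For one private player, Sajed and Sheffet (2019) obtained the optimal order by elimination with fresh samples in each phase. Azize et al. (2025) proved a lower bound in terms of

$$d_\epsilon(x,y)=\min_{z\in[x,y]}\{\epsilon(z-x)+\mathrm{kl}(z,y)\},\qquad 0\le x<y<1,\tag{1}$$

where kl is the Bernoulli relative entropy. They matched it within any factor above one, by accumulating noisy block sums and applying a Chernoff bound to rewards and noise together. Our audits use this technique, and Theorem 6 adapts their lower bound.

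For a private controller pulling $M$ arms, the matroid algorithms of Chandak et al. (2023) have regret $O(N\log T/\Delta+MN\min\{M,\log T\}\log T/\beta)$, where $\Delta$ is the smallest gap. Chen et al. (2020) treat general private semi-bandits. Private federated bandits (Li and Song, 2022) have several agents but no collisions. We know of no earlier matching bounds for the private collision model.

Our decentralised lower bound starts from the product form of transcript probabilities, which McGregor et al. (2010) used for two-party privacy. One of our bounds for controllers argues that pull counts would reveal too much about the instance. Luu (2026) uses an argument of that kind for one player under joint privacy.

We need two standard facts. Write $\phi_y(\lambda)=\log(1-y+ye^\lambda)$.

**Fact 1.** $d_\epsilon(x,y)=\max_{0\le\lambda\le\epsilon}\{-\lambda x-\phi_y(-\lambda)\}$.

This is the minimax theorem for $\lambda(z-x)+\mathrm{kl}(z,y)$ on $(z,\lambda)\in[0,1]\times[0,\epsilon]$, since $\min_z\{\lambda z+\mathrm{kl}(z,y)\}=-\phi_y(-\lambda)$.

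**Fact 2 (McSherry and Talwar, 2007).** Suppose each of at most $N$ scores changes by at most one between neighbouring inputs. The exponential mechanism with budget $\epsilon'$ picks an index with probability proportional to $\exp(\epsilon'\cdot\text{score}/2)$. It is $\epsilon'$-differentially private, and with probability at least $1-\delta$ its score is within $2\log(N/\delta)/\epsilon'$ of the largest.

## 3. Private distributed multi-armed bandits

We use the setting of Tossou and Dimitrakakis (2015, Section 3). The players have pre-agreed ranks $1,\dots,M$, and player 1 is the *leader*. Each player observes its own reward and whether it collided. In collision model 1, one colliding player, chosen by a fixed rule, is paid. In model 2, none is.

A policy is *decentralised* if each player acts on its own observations and its own independent coins. A *controller* sees all observations and chooses all $M$ actions. Let $V(\mathbf a\mid x)$ be the probability of the joint action sequence $\mathbf a$ when the reward table is $x=(x_{t,k})$. Rows of the table are rounds.

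**Definition 1.** A policy is *$(\epsilon,\beta)$-private* if, for every finite $\mathbf a$:

- $V(\mathbf a\mid x)\le e^\epsilon V(\mathbf a\mid x')$ whenever $x$ and $x'$ differ in one entry;
- $V(\mathbf a\mid x)\le e^\beta V(\mathbf a\mid x')$ whenever they differ in one row.

Both conditions are pure differential privacy. At most $M$ entries of a row are observed, so we may assume $\epsilon\le\beta\le M\epsilon$.

Throughout, we write

$$m=\min\{M,N-M\},\qquad L=\log(2NT),\qquad \Delta_k=\mu_M-\mu_k,\qquad\Delta=\Delta_{M+1}.$$

The letters $c,C$ denote positive universal constants. The *regret of a round* is $\sum_{k\le M}\mu_k$ minus the sum of the means of the arms that pay. It lies in $[0,M]$, and $R_T$ is its expected total.

### 3.1 Time division with races and audits

The algorithm spends its privacy budget in two ways. In a *race*, many players sample at once, each with budget $\beta/M$, to find the best arms quickly. In an *audit*, the leader alone samples, with the full budget $\epsilon$, to keep checking the answer.

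Time is divided into stages $j=j_0,j_0+1,\dots$ of length $2^j$, where $j_0=4\lceil\log_2N\rceil+20$. Thus $N\le2^{j/4}$ and $2MNj^2\le2^j$ in every stage.

To *rotate* on $S=\{S_0<\dots<S_{M-1}\}$, player $p$ pulls $S_{(t+p)\bmod M}$ in round $t$. This is the time division of Liu and Zhao. During communication, player $p$ rests on the arm with public label $p$. A sender transmits 1 by moving to the recipient's arm, and 0 by staying put.

**Algorithm 1 (`Race-and-Audit`)**

1. Start a race at stage $j_0$.
2. A race started at stage $i$ occupies stages $i,\dots,2i-1$. If it finishes with output $S$, rotate on $S$ for the rest of these stages and audit $S$ in stage $2i$. Otherwise, abandon it and start a new race at stage $2i$.
3. After an audit, start a race if the alarm was raised. Otherwise, audit the same set in the next stage.

### 3.2 The private race

**Algorithm 2 (`Race`, started at stage $i$)**

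Set $\eta=\beta/M$. The accepted set $F$ is empty, the active set $A$ contains all arms, and $s=M$. In phase $\ell=1,2,\dots$, let $g_\ell=2^{-\ell}$ and $n_\ell=\lceil40i(4^\ell+2^\ell/\eta)\rceil$.

1. The leader sends $(|A|,s)$ to each player in turn. It splits $A$ into $s$ lists whose sizes differ by at most one, longer lists first, and gives them to players $1,\dots,s$. Each other player is given a different arm of $F$.
2. For $\lceil|A|/s\rceil n_\ell$ rounds, each player cycles through the arms it was given.
3. For each active arm, its owner sums the first $n_\ell$ rewards, adds $\mathrm{Lap}(1/\eta)$ noise and divides by $n_\ell$. It clips the result to $[0,1]$, rounds to the nearest multiple of $g_\ell$, and sends this estimate to the leader in $\ell+1$ bits.
4. Let $v_1\ge v_2\ge\cdots$ be the sorted estimates. Arms with estimate above $v_{s+1}+2g_\ell$ move from $A$ to $F$. Arms with estimate below $v_s-2g_\ell$ leave $A$. Set $s=M-|F|$.
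5. If $s=0$, put $S=F$. If $s=|A|$, put $S=F\cup A$. In either case the leader sends $(0,0)$ to everyone and announces $S$, which finishes the race.

The pair $(|A|,s)$ fixes the timetable of a phase, so the players stay synchronised. To announce $S$, the leader lists $S$ or its complement, whichever has $m$ elements. The bits are relayed along $1\to2\to\dots\to M$, with player $p$ sending bit $r$ in round $2r+p-2$ of the relay.

### 3.3 The private audit

The leader keeps a *record* for each arm, which persists across all audits. Block $b$ of a record consists of $2b-1$ fresh rewards. Only their sum plus $\mathrm{Lap}(1/\epsilon)$ noise is stored. Let $\hat\mu_{k,b}$ be the total of the first $b$ stored sums of arm $k$, divided by $b^2$. Define

$$D_b(x,y)=\sup_{|\lambda|<\epsilon}\Big\{b^2\big(\lambda x-\phi_y(\lambda)\big)+b\log\big(1-\lambda^2/\epsilon^2\big)\Big\},\qquad z_j=\log(2Nj^32^j).$$

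In stage $j$, an arm $k$ with $b\ge1$ blocks has the confidence interval $[\underline\mu_k,\overline\mu_k]$. This is the smallest closed interval containing $\hat\mu_{k,b}$ and all $y\in[0,1]$ with $D_b(\hat\mu_{k,b},y)\le z_j$. For $b=0$ the interval is the whole line.

**Algorithm 3 (`Audit` of $S$ in stage $j$)**

All players rotate on $S$, and the leader does the following.

1. Using its scheduled pulls, extend the record of every arm of $S$ to $j$ blocks.
2. Choose $w\in S$ minimising $\underline\mu_w$, and set $\theta=\underline\mu_w$.
3. For each $k\notin S$, while $\overline\mu_k\ge\theta$ and $k$ has fewer than $j$ blocks, add one block. Its rewards come from *substitutions*: pulling $k$ when scheduled to pull $w$.
4. If some $k\notin S$ still has $\overline\mu_k\ge\theta$, raise the alarm by colliding with each other player once in the last $M-1$ rounds of the stage.

Steps 1–3 take at most $MNj^2$ rounds, so the audit fits in its stage. An audit without an alarm causes no collisions.

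### 3.4 Privacy and regret

**Theorem 2.** Algorithm 1 is $(\epsilon,\beta)$-private. This remains true if every noisy sum is published.

**Proof.** Let $y_1,y_2,\dots$ be the noisy sums formed up to a given round. They determine all actions. The earlier sums also determine the set $Q_r$ of table entries used in $y_r$, and its noise parameter $\epsilon_r\in\{\eta,\epsilon\}$. The density of the list is therefore

$$\prod_r\frac{\epsilon_r}2\exp\Big(-\epsilon_r\Big|y_r-\sum_{e\in Q_r}x_e\Big|\Big).$$

The sets $Q_r$ are disjoint and $\eta\le\epsilon$, so changing one entry changes the density by a factor of at most $e^\epsilon$. A row contributes either at most $M$ entries with parameter $\eta$, or at most one with parameter $\epsilon$. Changing a row thus changes the density by a factor of at most $e^\beta$. ∎

Players learn about each other's rewards only through these sums, so the guarantee also holds against teammates.

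Call a race *accurate* if every estimate it produces in each phase $\ell$ is within $g_\ell$ of the true mean.

**Lemma 3.** Given the past, a race started at stage $i$ is accurate with probability at least $1-8^{-i}$. An accurate race can only output the $M$ best arms. For every $\gamma>0$, its regret over its first $\tau$ rounds is at most

$$16m\gamma\tau+C\big[(N-M)i/\gamma+mN(1+1/\beta)i^2\big].\tag{2}$$

If $\Delta>0$, its regret is also at most

$$C\Big[\sum_{k>M}\frac i{\Delta_k}+\frac{MN\log(2M)}\beta\,i+mN\log^2\frac N\Delta\Big],\tag{3}$$

and for a fixed instance and fixed budgets it needs $O(i)$ rounds to finish.

**Proof [Sketch].** Every arm active in phase $\ell$ has mean within $8g_\ell$ of $\mu_M$. This bounds both the cost of a phase and the lifetime of an arm. See Appendix A.1. ∎

Imagine each record drawn in advance to infinite length. Let $E_j$ be the event that $D_b(\hat\mu_{k,b},\mu_k)\le z_j$ for all $k$ and all $1\le b\le j$. Call stage $j$ *sound* if $E_{j-1}$ and $E_j$ hold and every race started at a stage in $[j/2,j]$ is accurate. Let $J$ be the stage containing round $T$. Then $J\le CL$, and $J=\log_2T+O(1)$ as $T\to\infty$.

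**Lemma 4.** Stage $j$ is unsound with probability at most $Cj^{-2}2^{-j}$. In a sound audit, $S$ consists of the $M$ best arms. For $k>M$, let $U_k$ be the regret from substitutions of $k$ in sound stages up to round $T$. Then:

(a) $U_k\le J^2$;

(b) $U_k\le CJ(1/\Delta_k+1/\epsilon)$ if $\Delta_k>0$;

(c) $\limsup_{T\to\infty}\mathbb EU_k/\log T\le\Delta_k/d_\epsilon(\mu_k,\mu_M)$ if $\mu_k<\mu_M<1$.

**Proof [Sketch].** The arms of $S$ receive $j^2$ samples at no cost, so $\theta$ and $\mu_w$ approach $\mu_M$. A record of $b^2$ rewards carries only $b$ noise terms, so $D_b/b^2$ approaches $d_\epsilon$. See Appendix A.2. ∎

**Theorem 5 (main theorem).** Let $0<\epsilon\le\beta\le M\epsilon$. Under both collision models, Algorithm 1 has the following guarantees without knowing $T$.

(i) If $\mu_{M+1}<\mu_M<1$, then
$$\lim_{T\to\infty}\frac{R_T}{\log T}=\sum_{k>M}\frac{\Delta_k}{d_\epsilon(\mu_k,\mu_M)}.$$

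(ii) If $\Delta>0$, then for all $T$,
$$R_T\le C\Big[\sum_{k>M}\frac L{\Delta_k}+\frac{MN\log(2M)}\beta L+mN\log^2\Big(\frac N\Delta\Big)\log L\Big].$$

(iii) For every instance and all $T$,
$$R_T\le C\Big[m\sqrt{NTL/M}+mN(1+1/\beta)L^2\Big].$$

**Proof [Sketch].** Unsound stages cost $O(M)$ in total. The starting stages of races at least double, so (2) and (3) can be summed. On a fixed instance with $\Delta>0$, a late race can only follow an unsound stage. Hence only substitutions contribute to the limit. See Appendix A.3. ∎

At the privacy level of Tossou and Dimitrakakis, $\beta=M\epsilon$, the privacy term in (ii) is $N\log(2M)L/\epsilon$. Their bound has terms of order $(\log T/(\epsilon\Delta_k))^{2.25}$. Compared with the centralised bound of Chandak et al., (ii) replaces $\min\{M,\log T\}$ by $\log(2M)$ and adds a communication term of order $\log\log T$.

## 4. Lower bounds and the price of decentralisation

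A policy is *consistent* if $R_T=o(T^\alpha)$ for every $\alpha>0$ on every instance.

**Theorem 6.** If $\mu_{M+1}<\mu_M<1$, every consistent $(\epsilon,\beta)$-private controller satisfies

$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge\sum_{k>M}\frac{\Delta_k}{d_\epsilon(\mu_k,\mu_M)}.$$

The proof is in Appendix A.4. The bound covers decentralised policies, since a controller can simulate them.

The worst-case bound rests on the next lemma. It shows that separate players must divide the budget of each round among themselves, however they interact. Write $P_\mu$ for the law of the actions up to round $T$, and $n_k(\mathbf a)$ for the number of rounds in which arm $k$ is chosen.

**Lemma 7.** For every decentralised $(\epsilon,\beta)$-private policy there are numbers $B_k(\mathbf a)\ge0$, independent of the instance, with $\sum_kB_k(\mathbf a)\le\beta T$ and the following property. If $\mu$ and $\mu'$ differ only at arm $k$, and $\mu_k,\mu'_k\in[1/4,3/4]$, then

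$$P_{\mu'}(\mathbf a)\ge P_\mu(\mathbf a)\exp\big(-2|\mu_k-\mu'_k|B_k(\mathbf a)\big).\tag{4}$$

For a private controller, (4) holds with $B_k(\mathbf a)$ equal to $\epsilon$ times the number of rounds, other than the last, in which $k$ is chosen. Then $\sum_kB_k(\mathbf a)\le M\epsilon T$.

**Proof.** Fix $\mathbf a$. It determines all collisions and who is paid, so

$$V(\mathbf a\mid x)=\prod_pf_p(x^{(p)}),$$

where $x^{(p)}$ lists the entries paid to player $p$. These lists are disjoint, and each has at most one entry per row. By privacy, $V(\mathbf a\mid\cdot)$ is either identically zero or positive everywhere. In the first case take all $B_k=0$.

In the second case, for an entry $e$ paid to $p$, let $c_e$ be the largest increase of $\log f_p$ that flipping $e$ can cause. Put $c_e=0$ for unpaid entries. Fix a row. For each player paid in that row, choose a value of $x^{(p)}$ at which flipping its entry $e$ attains $c_e$. The lists are disjoint, so these choices fit into one table. Flipping the row in that table raises $\log V$ by the sum of the row's $c_e$. Each row sum is therefore at most $\beta$. Let $B_k$ be the sum of $c_e$ over column $k$.

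Now change the means of the entries of column $k$ one at a time. With all other entries averaged out, the probability of $\mathbf a$ is $(1-y)v_0+yv_1$, where $y$ is the mean of $e$ and $|\log(v_1/v_0)|\le c_e$. For $y\in[1/4,3/4]$, its logarithmic derivative has absolute value at most

$$\frac{4|v_1-v_0|}{v_0+v_1}\le4\tanh(c_e/2)\le2c_e.$$

Integrating and summing gives (4). For a controller, use the last step with $c_e=\epsilon$ for each entry observed before the last round. ∎

The lemma also holds if the players exchange free public messages, since these can be included in $\mathbf a$.

Let $R^{\rm dec}$ and $R^{\rm ctr}$ be the minimax regrets at horizon $T$ of $(\epsilon,\beta)$-private decentralised policies and controllers. Both may know $T$. Put

$$\Phi(\beta)=m\min\Big\{T,\ \sqrt{NT/M}+N/\beta\Big\}.$$

**Theorem 8.** For all parameters, $R^{\rm dec}\ge\Phi(\beta)/384$ and $R^{\rm ctr}\ge\Phi(M\epsilon)/384$. If $\beta\le1$ or $T\ge MN$, then also $R^{\rm dec}\le CL^2\Phi(\beta)$.

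**Proof [Sketch].** By Lemma 7, a typical arm receives a total budget of order $\beta T/N$. A shift of its mean by $cN/(\beta T)$ then barely affects the actions. See Appendix A.5. ∎

A controller need not divide its budget in this way, because it can privately *select* an arm without estimating the others.

**Theorem 9.** Let $\epsilon=\beta\le1$.

(i) For all $N>M$ and $T$, we have $R^{\rm dec}\le CML^2R^{\rm ctr}$. For $N=M+1$, $\beta=1/N$ and $T=N^2$, we have $R^{\rm dec}\ge cML^{-2}R^{\rm ctr}$.

(ii) If $N\ge M^2$, then $R^{\rm dec}\le C\sqrt ML^2R^{\rm ctr}$. If also $\beta\le M^{-1/2}$ and $T=\lceil N/\beta\rceil$, then $R^{\rm dec}\ge c\sqrt ML^{-1}R^{\rm ctr}$.

The proof is in Appendix A.6. In the example of part (i), a controller has regret $\tilde O(\sqrt T)$, while every decentralised team has worst-case regret $\Omega(T)$.

## 5. Conclusion and future work

Private players can attain logarithmic regret with the best constant available to any private controller. That constant is set by the budget for a single reward, whereas the minimax rate is set by the budget for a whole round.

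Several questions remain. Our minimax bounds differ by logarithmic factors, and we have not determined the controller's minimax regret in every regime. The limit in Theorem 5(i) may be approached slowly, because an audit uses only $O(L^2)$ samples per arm. Our algorithm relies on observed collisions. Lemma 7 relies on pure privacy and on the players having no common secret, so relaxing either assumption might narrow the gap in Theorem 9.

## Appendix A. Collected proofs

Call arms $1,\dots,M$ *good* and the others *bad*, with ties broken once and for all.

### A.1 Proof of Lemma 3

*Accuracy.* The race has fewer than $4^i$ rounds and $n_\ell\ge4^\ell$, so at most $i$ phases begin. By Hoeffding's inequality, an empirical mean errs by more than $g_\ell/4$ with probability at most $2e^{-5i}$. The noise divided by $n_\ell$ exceeds $g_\ell/4$ in absolute value with probability at most $e^{-10i}$. Clipping adds no error, and rounding adds at most $g_\ell/2$. The failure probability is thus at most $3Nie^{-5i}\le8^{-i}$.

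*Correctness.* Assume the race is accurate. We show by induction that $F$ contains only good arms and $F\cup A$ contains all of them.

Suppose this holds at the start of a phase. Then $A$ has exactly $s$ good arms, and $1\le s<|A|$. Let $\mu^+\ge\mu_M$ be the smallest good mean in $A$, and $\mu^-\le\mu_M$ the largest bad mean in $A$. Accuracy gives $|v_s-\mu^+|\le g_\ell$ and $|v_{s+1}-\mu^-|\le g_\ell$. An accepted arm therefore has mean above $\mu^-$, so it is good. A rejected arm has mean below $\mu^+$, so it is bad. This completes the induction and shows that any output is correct.

An arm that stays active has mean in $[\mu^+-4g_\ell,\ \mu^-+4g_\ell]$. Hence

$$|\mu_k-\mu_M|\le8g_\ell\quad\text{for every arm $k$ active in phase $\ell$},\tag{5}$$

which is trivial for $\ell=1$. Every phase has an active bad arm. So if $\Delta>0$, at most $\log_2(8/\Delta)$ phases begin, and the race needs $O(i)$ rounds.

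*Communication.* Any $M$ distinct arms have regret at most $m$. A round in which $u$ bits are sent therefore has regret at most $m+2u$. Phase $\ell$ sends at most $CN(\ell+\log N)$ bits, one at a time. The final relay takes at most $2m\lceil\log_2N\rceil+M$ rounds and sends at most $Mm\lceil\log_2N\rceil$ bits.

With $P$ phases, communication costs at most $CmNP(P+\log N)$. This is at most $CmNi^2$, and at most $CmN\log^2(N/\Delta)$ if $\Delta>0$.

*Sampling.* The regret of a sampling round is

$$\sum_{k\text{ bad, played}}(\mu_M-\mu_k)+\sum_{k\text{ good, unplayed}}(\mu_k-\mu_M).$$

Both sums involve only active arms. They have the same number of terms, which is at most $m$. By (5), the round costs at most $16g_\ell$ per bad arm played.

Each active arm is pulled between $n_\ell$ and $2n_\ell$ times in a complete phase. If $q_\ell$ bad arms are active, the sampling regret of the phase is therefore at most

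$$n_\ell\cdot32g_\ell q_\ell.\tag{6}$$

Phases with $g_\ell\le\gamma$ cost at most $16m\gamma$ per round. By (6), the other phases cost at most $C(N-M)(i/\gamma+i^2/\eta)$ in total. Since $M(N-M)\le mN$, this proves (2).

For (3), let $s_\ell$ be the value of $s$ during phase $\ell$. Sampling lasts at most $2Nn_\ell/s_\ell$ rounds, so its regret is also at most

$$n_\ell\Big(2\sum_{k\text{ bad, active}}\Delta_k+\frac{2N}{s_\ell}\sum_{k\text{ good, active}}(\mu_k-\mu_M)\Big).\tag{7}$$

We have $n_\ell\le41i(4^\ell+2^\ell/\eta)$. Use (6) for the first summand and (7) for the second. By (5), the sum of $2^\ell|\mu_k-\mu_M|$ over the phases in which $k$ is active is at most 16. The first summand thus contributes at most $Ci\sum_{k>M}1/\Delta_k$.

Let $\ell_k$ be the last phase in which $k$ is active. Since $s_\ell$ is non-increasing, the second summand contributes at most

$$\frac{CiN}\eta\Big(1+\sum_{k\le M}\frac1{s_{\ell_k}}\Big).$$

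Order the good arms by decreasing $\ell_k$. The $r$-th of them has $s_{\ell_k}\ge r$, so the last sum is at most $1+\log M$. This proves (3). ∎

### A.2 Proof of Lemma 4

*Confidence intervals.* For $|\lambda|<\epsilon$, the variable $Y=b^2\hat\mu_{k,b}$ has log moment generating function

$$\psi(\lambda)=b^2\phi_{\mu_k}(\lambda)-b\log(1-\lambda^2/\epsilon^2).$$

By Markov's inequality, each event $\{\lambda Y-\psi(\lambda)>z\}$ has probability at most $e^{-z}$. For $\lambda$ of a fixed sign, these events are nested half-lines in $Y$. Therefore

$$\mathbb P\big(D_b(\hat\mu_{k,b},\mu_k)>z\big)\le2e^{-z}.\tag{8}$$

It follows that $\mathbb P(E_j^c)\le j^{-2}2^{-j}$. Adding the bound for $E_{j-1}$ and the race failures $\sum_{i\ge j/2}8^{-i}$ proves the first claim.

Hoeffding's lemma and $\log(3/4)\ge-1/3$ give, for $0<\lambda\le\epsilon/2$,

$$D_b(x,y)\ge b^2\big(\lambda|x-y|-\lambda^2/8\big)-b/3.\tag{9}$$

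For $1\le b\le j$ we have $z_j+b/3\le2j$. Taking $\lambda=\min\{\epsilon/2,\,4\sqrt j/b\}$ shows that the confidence interval lies within

$$r_j(b)=\frac{\sqrt j}b+\frac{4j}{\epsilon b^2}$$

of $\hat\mu_{k,b}$. Put $\rho_j=r_j(j)$, which decreases to zero.

*Sound audits.* The set $S$ in a sound audit either comes directly from an accurate race or passed an audit under $E_{j-1}$. In the latter case, that audit had $\mu_k\le\overline\mu_k<\theta\le\mu_{k'}$ for all $k\notin S$ and $k'\in S$. Either way, $S$ is the set of good arms.

Under $E_j$, their intervals contain the means and have length at most $2\rho_j$. Hence

$$\mu_M-2\rho_j\le\theta\le\mu_M,\qquad\mu_w\le\mu_M+2\rho_j.\tag{10}$$

A substitution of $k$ thus costs at most $\Delta_k+2\rho_j$.

*(a)* By stage $J$, a record contains at most $J^2$ rewards.

*(b)* Let $B\le J$ be the last block of arm $k$ begun in a sound stage by round $T$. If there is none, $U_k=0$.

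If $B\ge2$, the request for that block and (10) give $\Delta_k\le2r_j(B-1)+2\rho_j\le4r_j(B-1)$ for some $j\le J$. Consequently

$$B^2\le CJ\Big(\frac1{\Delta_k^2}+\frac1{\epsilon\Delta_k}\Big),$$

which also holds for $B=1$. Block $b$ is collected in a stage $j\ge b$, so

$$U_k\le\sum_{b\le B}(2b-1)(\Delta_k+2\rho_b)\le\Delta_kB^2+4B\sqrt J+\frac{16J}\epsilon\le3\Delta_kB^2+\frac{2J}{\Delta_k}+\frac{16J}\epsilon.$$

This proves (b).

*(c)* By Fact 1 and continuity, we can choose $\lambda\in(0,\epsilon)$ and $\xi\in(0,\Delta_k/2)$ so that

$$G=-\lambda(\mu_k+\xi)-\phi_{\mu_M-\xi}(-\lambda)$$

is positive and as close to $d_\epsilon(\mu_k,\mu_M)$ as we wish. Fix $\alpha>0$ and let $b_*=\lceil\sqrt{(1+\alpha)z_J/G}\,\rceil$.

Consider the event that all stages in $[J^{1/3},J]$ are sound and $\hat\mu_{k,b_*}\le\mu_k+\xi$. By (8) and (9), the second condition fails with probability $e^{-\Omega(J)}$. So the event fails with probability $o(J^{-2})$, and by (a) its failure contributes $o(1)$ to $\mathbb EU_k$.

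The function $\phi_y(-\lambda)$ decreases in $y$. On the event, for large $J$ and all $y\ge\mu_M-\xi$, we therefore have

$$D_{b_*}(\hat\mu_{k,b_*},y)\ge b_*^2G+b_*\log(1-\lambda^2/\epsilon^2)>z_J.$$

By (10), a record with $b_*$ blocks then has $\overline\mu_k\le\mu_M-\xi<\theta$ in every audit in $[J^{1/3},J]$. Before these stages the record has at most $J^{1/3}<b_*$ blocks, and during them it grows only by substitution. Block $b_*+1$ is thus never begun, and

$$U_k\le J^{2/3}+(\Delta_k+o(1))b_*^2.$$

Since $z_J\sim\log T$, letting $\alpha\to0$ and $G\to d_\epsilon(\mu_k,\mu_M)$ proves (c). ∎

### A.3 Proof of Theorem 5

The expected regret in unsound stages is at most $\sum_jM2^j\cdot Cj^{-2}2^{-j}\le CM$. All other regret comes from accurate races, from alarms, and from the terms $U_k$.

An alarm costs at most $2M$, and there are no more alarms than races. The starting stages $i$ of successive races at least double. Up to stage $J$ there are therefore at most $1+\log_2J$ races, with $\sum i\le2J$ and $\sum i^2\le2J^2$.

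Summing (3) and Lemma 4(b), and using $1/\epsilon\le M/\beta$, gives (ii).

Summing (2) and Lemma 4(a) gives

$$R_T\le16m\gamma T+C(N-M)L/\gamma+CmN(1+1/\beta)L^2.$$

Optimising over $\gamma$ and using $N-M\le mN/M$ gives (iii).

For (i), fix the instance. A race starts at stage $j+1>j_0$ only if stage $j$ raised an alarm or ended an unfinished race. For large $j$, neither can happen if stage $j$ is sound:

- An alarm would need a bad arm with $j$ blocks and $\overline\mu_k\ge\theta$. This forces $\Delta\le4\rho_j$.
- An accurate race started at $i=(j+1)/2$ needs only $O(i)$ rounds, and more than $2^i$ are available.

So for large $j$, a race starts at stage $j+1$ with probability at most $Cj^{-2}2^{-j}$. By (3), it costs $O(j)$ if it is accurate. The expected cost of all accurate races and all alarms is therefore bounded uniformly in $T$. Lemma 4(c) now gives the upper limit in (i).

The algorithm is consistent, including on instances with ties. Indeed, by (5), sampling in an accurate race is free once $8g_\ell$ is below every positive difference of means. The bounds above then give $R_T=O(\log^2T)$ on every instance. Theorem 6 supplies the matching lower limit. ∎

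### A.4 Proof of Theorem 6

In each round, complete the chosen arms to a set $A_t$ of $M$ distinct arms by a fixed rule. The regret of the round is at least that of playing $A_t$. In particular, $R_T\ge\sum_{k>M}\Delta_k\mathbb En_k$.

Fix $k>M$ and $\nu\in(\mu_M,1)$. Let $\mu'$ be $\mu$ with $\mu_k$ replaced by $\nu$. Put $d=d_\epsilon(\mu_k,\nu)$, and let $z$ attain the minimum in (1). Take i.i.d. pairs $X_r\le X'_r$ of Bernoulli variables with means $\mu_k$ and $z$. Under $\mu$, use $X_r$ as the reward of arm $k$ in the $r$-th round in which it is chosen. Writing $p_y$ for the Bernoulli mass function with mean $y$, set

$$W_r=\epsilon(X'_r-X_r)+\log\frac{p_z(X'_r)}{p_\nu(X'_r)}.$$

These variables are bounded and i.i.d., with mean $d$.

Fix $\mathbf a$ and let $n=n_k(\mathbf a)$. Let $f$ be the probability of $\mathbf a$ as a function of these $n$ rewards, with the other arms averaged out. A change of measure followed by privacy gives

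$$P_{\mu'}(\mathbf a)\ge\mathbb E\Big[f(X')\prod_{r\le n}\frac{p_\nu(X'_r)}{p_z(X'_r)}\Big]\ge\mathbb E\Big[f(X)e^{-\sum_{r\le n}W_r}\Big].$$

The right side is the expectation under $\mu$ of $e^{-\sum_{r\le n}W_r}$ on the event that the actions equal $\mathbf a$.

Let $0<\alpha<1$ and $n_*=(1-\alpha)\log T/d$. By the strong law, $\max_{n\le n_*}\sum_{r\le n}W_r\le(1-\alpha/2)\log T$ with probability tending to one. Summing over all $\mathbf a$ with $n_k(\mathbf a)\le n_*$ yields

$$P_\mu(n_k\le n_*)\le o(1)+T^{1-\alpha/2}P_{\mu'}(n_k\le n_*).$$

Under $\mu'$, each round without arm $k$ costs at least $\nu-\mu_M$. Consistency therefore gives $P_{\mu'}(n_k\le n_*)\le T^{-1+o(1)}$. Hence $\liminf\mathbb En_k/\log T\ge(1-\alpha)/d$. Let $\alpha\to0$ and $\nu\downarrow\mu_M$. ∎

### A.5 Proof of Theorem 8

The upper bound follows from Theorem 5(iii), together with the bound $mT$ for players who stay on distinct arms.

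For the lower bounds, let $H$ be a uniformly random set of $h=\lceil m/2\rceil$ arms, and let $0<\delta\le1/4$. Arms outside $H$ have mean $1/2$. With $A_t$ as in A.4, distinguish two cases.

- If $M\le N/2$, give the arms of $H$ mean $1/2+\delta$, and set $Z_t=A_t$.
- Otherwise, give them mean $1/2-\delta$, and let $Z_t$ be the complement of $A_t$.

In both cases $|Z_t|=m\le N/2$, and round $t$ has regret at least $\delta|H\setminus Z_t|$.

Generate $H$ as $H'\cup\{k\}$, where $H'$ is a uniform set of size $h-1$ and $k$ is uniform among the other $N-h+1\ge3N/4$ arms. Let $v$ be the average total variation distance between the action laws under $H'$ and under $H$.

Under $H'$, the average fraction of rounds with $k\in Z_t$ is at most $m/(3N/4)\le2/3$. Under $H$ it is thus at most $2/3+v$. Given $H$, the arm $k$ is uniform in $H$. So the average regret is at least $h\delta T(1/3-v)$.

We bound $v$ in two ways. By (4), each distance is at most $2\delta\,\mathbb E_{H'}B_k$. Averaging over $k$ gives

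$$v\le\frac{8\delta\beta T}{3N}.$$

Also, $\mathrm{kl}(1/2,1/2\pm\delta)\le8\delta^2/3$ and $\sum_kn_k\le MT$. The chain rule, Pinsker's inequality and Jensen's inequality give

$$v\le\frac{4\delta}3\sqrt{\frac{MT}N}.$$

Choose

$$\delta=\min\Big\{\frac14,\ \max\Big(\frac N{16\beta T},\ \frac18\sqrt{\frac N{MT}}\Big)\Big\}.$$

Then $v\le1/6$, and the average regret is at least $m\delta T/12\ge\Phi(\beta)/384$. For a controller, Lemma 7 gives the same argument with $M\epsilon$ in place of $\beta$. ∎

### A.6 Proof of Theorem 9

*Upper bound in (i).* This follows from Theorem 8 and $\Phi(M\beta)\ge\Phi(\beta)/M$.

*Separation in (i).* When $N=M+1$, the controller chooses one arm to omit, and omitting $k$ costs $\mu_k-\mu_N$. It keeps two distinct arms $u,v$, initially arbitrary. In phase $\ell=1,2,\dots$, with $n=2^\ell$, it omits $u$ for $n$ rounds and then $v$ for $n$ rounds. Let $Y_k$ be the sum of the first $n$ rewards of arm $k$ in the phase.

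Using Fact 2 twice, with scores $-Y_k$ and budget $\beta/3$ each time, it selects $u'$ and then $v'\ne u'$. It also releases

$$G=\big(Y_{v'}-Y_{u'}+\mathrm{Lap}(6/\beta)\big)/n.$$

A row belongs to one phase and changes each $Y_k$ by at most one, so these releases are $(\beta,\beta)$-private.

Let $e_\ell=C(\sqrt{L/n}+L/(\beta n))$. By Hoeffding's inequality, Fact 2 and the Laplace tail, with probability at least $1-1/T$ every completed phase satisfies

$$\mu_{u'}\le\mu_N+e_\ell,\qquad\mu_{v'}\le\min_{k\ne u'}\mu_k+e_\ell,\qquad|G-(\mu_{v'}-\mu_{u'})|\le e_\ell.$$

If $G>2e_\ell$, the controller omits $u'$ forever. On the above event, $u'$ is then the worst arm. Otherwise it continues with $(u',v')$, and both arms have mean at most $\mu_N+4e_\ell$.

Summing over phases gives $R^{\rm ctr}\le C(\sqrt{TL}+L^2/\beta)$. For $\beta=1/N$ and $T=N^2$ this is at most $CNL^2$, whereas Theorem 8 gives $R^{\rm dec}\ge cN^2$.

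*Separation in (ii).* The case $M=1$ is trivial, so let $M\ge2$. Then $m=M$. Put $u=\lceil\log_2(NT)\rceil+1$ and $n=\lceil\sqrt ML/\beta\rceil$.

The controller splits the arms uniformly at random into $\lceil N/M\rceil\ge M$ groups of size at most $M$, and plays each group for $n$ rounds. A short group is padded with arms whose rewards are ignored. From each group it selects $u$ arms one after another, or all of them if there are fewer. Each selection applies Fact 2 to the reward sums, with budget $\beta/(2u)$. It releases the selected sums with $\mathrm{Lap}(2u/\beta)$ noise and commits to the $M$ largest. Each row is used by one group, so this is $(\beta,\beta)$-private.

A given group contains $u$ or more good arms with probability at most $\binom Mu(M/N)^u\le1/u!\le1/(NT)$. Put

$$\zeta=C\Big(\sqrt{L/n}+\frac{L^2}{\beta n}\Big).$$

Since $\beta\le M^{-1/2}$, we have $\zeta\le CL/\sqrt M$. With probability at least $1-2/T$, all of the following hold:

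- every group has fewer than $u$ good arms;
- each selected arm has mean within $\zeta$ of the best remaining mean in its group;
- each released sum, divided by $n$, is within $\zeta$ of the arm's mean.

The $r$-th selection from a group then has mean at least the group's $r$-th largest mean minus $\zeta$. So some $M$ selected arms lose at most $M\zeta$ per round, and the committed set loses at most $3M\zeta$. For $T=\lceil N/\beta\rceil$ this gives

$$R^{\rm ctr}\le2Nn+3MT\zeta+2M\le C\sqrt M\,LT.$$

Theorem 8 gives $R^{\rm dec}\ge cMT$.

*Upper bound in (ii).* For $M$ below any fixed constant, the claim follows from (i). For large $M$ we prove

$$R^{\rm ctr}\ge c\sqrt M\min\{T,N/\beta\}.\tag{11}$$

Theorem 8 also gives $R^{\rm ctr}\ge cM\min\{T,\sqrt{NT/M}\}$. Together these imply $\Phi(\beta)\le C\sqrt M\,R^{\rm ctr}$, and the claim follows from the upper bound in Theorem 8.

Regret is non-decreasing in $T$, so it suffices to prove (11) for $T\le N/(100\beta)$. Form $K=\lfloor N/2\rfloor$ pairs of arms. In each pair, independently and uniformly choose a *live* arm of mean $1/2$. All other arms have mean zero. Then raise $h\in\{M-1,M\}$ uniformly chosen live arms by $\delta=1/(4\sqrt M)$. Call an arm *heavy* if it is chosen in more than $n_0=\sqrt M\,T/N\le T/2$ rounds.

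Suppose a private controller has regret at most $c_0\sqrt M\,T$ on all these instances, for a small constant $c_0$. A round on an arm of mean zero costs at least $1/2$. So in expectation at most $2c_0N$ such arms are heavy.

When $h=M$, each raised arm that is not heavy costs at least $\delta T/2$. A uniformly chosen raised arm $k$ is therefore heavy with probability at least $1-8c_0$.

Now lower the mean of $k$ to $1/2$. The event that $k$ is heavy is a disjoint union of action prefixes, each ending with the $(\lfloor n_0\rfloor+1)$-th round in which $k$ is chosen. By Lemma 7 applied to these prefixes, its probability is multiplied by at least $e^{-2\delta\beta n_0}\ge1-1/200$. Thus, when $h=M-1$, a uniformly chosen unraised live arm is heavy with probability at least $1-8c_0-1/200$.

For $h=M-1$, guess that the live arm of each pair is its heavy arm if there is exactly one, and its first arm otherwise. The expected number of wrong guesses is at most

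$$M+(8c_0+1/200)K+2c_0N\le K/8,$$

for small $c_0$ and large $M$, since $N\ge M^2$. By Markov's inequality, at most $K/4$ guesses are wrong with probability at least $1/2$.

On the other hand, changing all $T$ rows gives $V(\mathbf a\mid x)\le e^{\beta T}V(\mathbf a\mid\mathbf 0)$. On the all-zero table, the guesses are independent of the choice of live arms. By Hoeffding's inequality, the probability of at most $K/4$ wrong guesses is therefore at most $e^{\beta T-K/8}<1/2$. This contradiction proves (11). ∎
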